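\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cl}{\mathrm{cl}}

\title{Deciding Finite Axiomatizability for the Input/Output Logics of Finite Lattice-Based Subordination Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

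\begin{abstract}
Every subordination algebra determines an input/output logic. When can this logic be presented, like the classical output operations, by finitely many rules? We prove that the question is decidable for finite lattice-based algebras, and that a finite axiomatization can be computed whenever one exists. The lattice need not be distributive and may carry finitely many arbitrary further operations. The relation only has to be closed under strengthening of the input and weakening of the output. Taking the relation to be the lattice order, we obtain that it is decidable whether a finite lattice, with or without further operations, has a finite basis of quasi-identities. This is an algorithmic answer to a question of Gorbunov and Smirnov. It is likewise decidable whether a tabular superintuitionistic or normal modal logic has a finite basis of admissible rules.
\end{abstract}

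\section{Introduction}

Input/output logic \cite{MvT} describes reasoning with conditional norms. A norm is a pair of formulas, and an output operation says which pairs follow from a given set of norms. The basic results of the subject are completeness theorems, which show that a semantically defined operation coincides with closure under a finite list of rules. De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang \cite{Source} gave input/output logic an algebraic semantics over classical and nonclassical base logics. In it, a normative system is a binary relation $\prec$ on an ordered algebra $A$, and the pair $(A,\prec)$ is called a \emph{proto-subordination algebra}. That paper and its sequel \cite{Corr} relate conditions on $\prec$ to modal axioms and to properties of dual spaces.

Here we study the completeness problem raised by this semantics. Each $(A,\prec)$ determines an input/output logic, and we ask whether finitely many rules axiomatize it. Both answers occur among very small algebras (Example \ref{ex:boolean}). The causal versions of basic and of basic reusable output are the logics of two four-element Boolean subordination algebras, which express the two-world semantics of \cite{Bochman,CR}. The logic of a certain eight-element one has no finite axiomatization. Our main result settles the problem algorithmically for finite lattice-based algebras.

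\begin{theorem}\label{thm:main}
Let $\bS=(A,\prec)$ range over the structures in which $A$ is a finite lattice with finitely many further operations, and $a\le b\prec x\le y$ implies $a\prec y$.
\begin{enumerate}[label=(\roman*)]
\item It is decidable whether the rules valid in $\bS$ have a finite basis.
\item One can compute $k_0$ from $\bS$ such that, if there is a finite basis, then the valid rules in $k_0$ variables form a basis. In that case a finite basis can be computed.
\item It is decidable whether a given finite set of rules is a basis for $\bS$.
\end{enumerate}
The same statements hold for rules with equational side conditions.
\end{theorem}

When $\prec$ is the lattice order, this is a problem of universal algebra. The \emph{identities} of a finite lattice-based algebra always have a finite basis \cite{Baker}, whereas for arbitrary finite algebras this property is undecidable \cite{McKenzie}. The \emph{quasi-identities} of a finite lattice need not have a finite basis \cite{Belkin}, and neither need those of a finite Heyting algebra \cite{Dziobiak}. Gorbunov and Smirnov \cite{GS} asked which finite lattices have one. General sufficient conditions are due to Pigozzi \cite{Pigozzi} and to Mar\'oti and McKenzie \cite{MM}. To our knowledge, no decision procedure was known for lattices or for Heyting algebras. Corollary \ref{cor:quasi} gives one for all finite lattice-based algebras of finite signature.

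The proof shows that a counterexample to the completeness of the $k_0$-variable rules can be turned into a counterexample for any number of variables. It combines several existing ideas. We present algebras through their join-irreducible elements, much as in Wille's theory of subdirect products \cite{Wille}. We then pass to locally tree-like structures that behave like the original under colourings with few colours, a method used in \cite{FV} and, in algebraic logic, in \cite{HV}. Ramsey theory reduces arbitrary colourings to boundedly many, as in \cite{BPT}, and the tree-like structures come from the iterated partite construction of Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{HN}. The use of regular trees to bound the length of paths follows Boja\'nczyk \cite{Boj}.

\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes terminology and states the results we import. Section \ref{sec:sep} translates finite axiomatizability into a question about finite structures. Section \ref{sec:net} introduces the networks from which counterexamples are built, and Section \ref{sec:amp} contains the main construction and the decision procedure. Section \ref{sec:app} derives Theorem \ref{thm:main} and its consequences, and Section \ref{sec:concl} lists what remains open. A Ramsey lemma is proved in the appendix.

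\section{Preliminaries}\label{sec:prelim}

\subsection{Proto-subordination algebras and their logics}

An algebra is \emph{lattice-based} if its signature is finite and includes operations $\wedge,\vee$ that make it a lattice. Nothing is assumed of the other operations, and the bounds need not be named. Fix a finite lattice-based algebra $A$ and let $\V$ be the variety it generates. The finitely generated free algebras of $\V$ are finite and computable, so membership of a finite algebra in $\V$ is decidable. The variety is congruence distributive, and its subdirectly irreducible members have at most $|A|$ elements \cite{Jonsson}. The base logic is the selfextensional logic in which $\varphi\vdash\psi$ iff $\varphi\le\psi$ holds identically in $A$.

\begin{definition}
A \emph{$\V$-structure} is a pair $\bB=(B,\prec)$ such that $B\in\V$ and ${\prec}\subseteq B\times B$ satisfies
\[
\text{(SI)}\quad a\le b\prec x\Rightarrow a\prec x,\qquad\qquad
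\text{(WO)}\quad b\prec x\le y\Rightarrow b\prec y .
\]
A \emph{morphism} is a homomorphism that preserves $\prec$. Substructures carry the induced relation, and products carry the coordinatewise one.
\end{definition}

In the terminology of \cite{Source}, these are the \emph{premonotone} proto-subordination algebras based on $\V$. Subordination algebras also satisfy $(\bot)$, $(\top)$, (AND) and (OR), which together say that $\prec$ is a bounded sublattice of $B\times B$. We do not need these four conditions. Throughout, ``$k$-generated'' means generated by at most $k$ elements, where $k\ge1$.

A \emph{rule} is a universal sentence
\[
\alpha_1\prec\varphi_1\ \&\ \cdots\ \&\ \alpha_j\prec\varphi_j\ \Rightarrow\ \alpha\prec\varphi\qquad(j\ge0),
\]
where the Greek letters stand for terms. A \emph{conditional rule} may also have equations among its premises. Fix a $\V$-structure $\bS=(A,\prec)$.

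\begin{definition}
A set $\Sigma$ of rules valid in $\bS$ is a \emph{basis} for the rules of $\bS$ if every $\V$-structure that satisfies $\Sigma$ satisfies all rules valid in $\bS$. Bases for conditional rules are defined in the same way.
\end{definition}

For rules this is the usual notion of completeness. Say that a norm follows from a set $N$ of norms in the \emph{logic of $\bS$} if every valuation in $A$ that sends $N$ into $\prec$ also sends that norm into $\prec$. This consequence relation is finitary because $A$ is finite. Then $\Sigma$ is a basis iff the consequences of each $N$ are exactly the norms derivable from it by (SI), (WO) and the substitution instances of $\Sigma$. Indeed, such derivations are sound in every $\V$-structure satisfying $\Sigma$, and the norms derivable from $N$ turn the Lindenbaum--Tarski algebra into one of these structures.

\subsection{Join-irreducible elements and quotients}

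Let $B\in\V$ be finite, and let $J(B)$ be its poset of nonzero join-irreducible elements. For a surjective homomorphism $\pi:B\to M$ with kernel $\theta$, write $\pi^\flat x$ and $\pi^\sharp x$ for the least and the greatest preimage of $x$. Then $x\le\pi b$ iff $\pi^\flat x\le b$, and $\pi^\flat$ restricts to an order isomorphism from $J(M)$ onto
\[
J_\theta:=\{p\in J(B)\mid p\text{ is least in its }\theta\text{-class}\}.
\]
Since $\pi p=\bigvee\{q\in J(M)\mid\pi^\flat q\le p\}$, every down-set $\Delta$ of $J(B)$ satisfies
\begin{equation}\label{eq:down}
\pi\Big(\bigvee\Delta\Big)=\bigvee\{q\in J(M)\mid \pi^\flat q\in\Delta\}.
\end{equation}

We call the sets $J_\theta$ \emph{saturated}. We have $p\in J_\theta$ iff $\theta$ separates $p$ from its lower cover, iff the principal filter of $p$ is a union of $\theta$-classes. Hence $J_{\theta\cap\theta'}=J_\theta\cup J_{\theta'}$ and $J_{\theta\vee\theta'}=J_\theta\cap J_{\theta'}$.

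Two elements are $\theta$-related iff they lie above the same members of $J_\theta$. So a saturated set $C$ determines a quotient $\pi_C:B\to B_C$, and $\pi_{C'}$ factors through $\pi_C$ if $C'\subseteq C$. We identify $J(B_C)$ with $C$. Each $p\in J(B)$ lies in a least saturated set $\cl(p)$. Its congruence is maximal among those separating $p$ from its lower cover, so $B_{\cl(p)}$ is subdirectly irreducible and $|\cl(p)|\le|A|$.

If $\bB=(B,\prec)$ is a $\V$-structure, then $\bB_C$ denotes $B_C$ with the image of $\prec$. Equivalently, $x\prec y$ in $\bB_C$ iff $\pi_C^\flat x\prec\pi_C^\sharp y$. This is a $\V$-structure, and the quotient maps just mentioned are morphisms.

\subsection{Results from combinatorics and logic}

We use the following four theorems.
\begin{description}
\item[(NR)] \cite{NR} Let $F$ and $W$ be finite linearly ordered structures in a finite relational signature, and let $\kappa\ge1$. There is a finite linearly ordered structure in which every $\kappa$-colouring of the induced copies of $F$ is constant on those inside some induced copy of $W$.
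\item[(HJ)] \cite{HJ} For every finite nonempty set $\Omega$ and every $\kappa$, there is $d$ such that each $\kappa$-colouring of $\Omega^d$ is constant on a \emph{line}. A line is obtained by letting a nonempty set of \emph{moving} coordinates run jointly through $\Omega$ and fixing the others.
\item[(GN)] \cite{GN} The \emph{guarded negation} formulas are built from relational atoms and equalities by $\wedge$, $\vee$, $\exists$ and negations $\gamma\wedge\neg\psi$, where $\gamma$ is an atom or equality containing all free variables of $\psi$. In particular, sentences may be negated. Every satisfiable guarded negation sentence has a finite model.
\item[(R)] \cite{Rabin,Thomas} It is decidable whether a monadic second-order (MSO) sentence holds in some labelling of the infinite binary tree by a given finite alphabet. If it does, then it holds in a \emph{regular} labelling, that is, one with finitely many subtrees up to isomorphism.
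\end{description}

\section{Rules and separation classes}\label{sec:sep}

Call a $\V$-structure \emph{$m$-narrow} if it satisfies the following two rules, in which the indices range over $0,\dots,m$:
\[
\Big(\bigvee_{j\ne i}x_j\prec y\text{ for all }i\Big)\Rightarrow\bigvee_jx_j\prec y,
\qquad
\Big(y\prec\bigwedge_{j\ne i}x_j\text{ for all }i\Big)\Rightarrow y\prec\bigwedge_jx_j .
\]
For $m=1$ they are (OR) and (AND). A structure with at most $m$ elements is $m$-narrow, since two of the $x_j$ must coincide in it.

A pair $a\nprec b$ is \emph{extremal} if no other pair $a'\nprec b'$ has $a'\le a$ and $b\le b'$. In a finite structure, for every $x\nprec y$ there is an extremal pair with $a\le x$ and $y\le b$.

\begin{lemma}\label{lem:narrow}
Let $\bB$ be finite and $m$-narrow, where $m\ge|A|$. For each extremal pair $(a,b)$ there is a saturated set $C$ with $|C|\le2m^2$ such that $a=\pi_C^\flat\pi_Ca$ and $b=\pi_C^\sharp\pi_Cb$. Consequently, every unrelated pair stays unrelated in some $\bB_C$ with $|C|\le 2m^2$.
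\end{lemma}
\begin{proof}
If $a$ were an irredundant join of more than $m$ join-irreducibles, we could group them into $m+1$ joinands. The join of any $m$ of these would be related to $b$ by extremality, so narrowness would give $a\prec b$. Thus $a$ is a join of at most $m$ join-irreducibles. Dually, $b$ is a meet of at most $m$ meet-irreducibles.

For each joinand take a maximal congruence separating it from its lower cover, and for each meetand take one separating it from its upper cover. The quotients are subdirectly irreducible, so the intersection $\theta$ of these congruences has $|J_\theta|\le2m^2$. The principal filter of each joinand is a union of $\theta$-classes, hence so is that of $a$. The same holds for the principal ideal of $b$. Take $C=J_\theta$. Then $\pi_Ca\nprec\pi_Cb$, and the last assertion follows by (SI) and (WO).
\end{proof}

\begin{definition}
Let $\cP$ be a finite set of triples $(\bP,u,v)$, where $\bP$ is a finite $\V$-structure in which $u\nprec v$. A pair $(a,b)$ in $\bB$ is \emph{separated} if there are such a triple and a morphism $h:\bB\to\bP$ with $u\le ha$ and $hb\le v$. The \emph{separation class} $\K(\cP)$ consists of the finite $\V$-structures in which every unrelated pair is separated. A \emph{$k$-obstruction} is a finite $\V$-structure outside $\K(\cP)$ all of whose $k$-generated substructures are in $\K(\cP)$.
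\end{definition}

A separating morphism satisfies $ha\nprec hb$. To check membership in $\K(\cP)$, it is enough to separate the extremal pairs.

\begin{proposition}\label{prop:classes}
One can compute $\cP$ from $\bS$ such that, for every $k$ and every $k$-generated $\V$-structure $\bB$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\bB\in\K(\cP)$;
\item $\bB$ satisfies all rules valid in $\bS$;
\item $\bB$ satisfies all rules in $k$ variables that are valid in $\bS$.
\end{enumerate}
The same holds, with another $\cP$, for conditional rules.
\end{proposition}
\begin{proof}
The implication from (b) to (c) is trivial.

For conditional rules let $\cP=\{(\bS,u,v)\mid u\nprec v\}$. A valuation refuting a conditional rule in $\bB$, followed by a morphism separating its conclusion, refutes it in $\bS$. So (a) implies (b). Assume (c), and let $a\nprec b$. Name the elements of $B$ by terms in $k$ generators. Take as premises a finite presentation of $B$ and all related pairs, and take $a\prec b$ as conclusion. This conditional rule fails in $\bB$, hence in $\bS$. A refuting valuation gives a morphism that separates $(a,b)$.

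For rules we need a relational version of morphisms. A \emph{link} from $\bB$ is a subalgebra $D\le B\times A$ that projects onto $B$ and is such that $(x,x'),(y,y')\in D$ and $x\prec y$ imply $x'\prec y'$. It \emph{splits} $(a,b)$ if $a'\nprec b'$ whenever $(a,a'),(b,b')\in D$. In that case $a\nprec b$. Moreover, $D$ then splits every $(x,y)$ with $a\le x$ and $y\le b$, since $(x,x'),(a,a')\in D$ give $(a,x'\wedge a')\in D$, and dually. If a valuation refutes a rule in $\bB$ and a link splits the conclusion, then lifting the valuation to the link refutes the rule in $\bS$.

Let $\cP$ consist, up to isomorphism, of all $(\bP,u,v)$ such that $\bP$ is finite, $|J(P)|\le2|A|^2(|A|^2+1)$, and a link from $\bP$ splits $(u,v)$. By the last paragraph, (a) implies (b).

Assume (c), and let $a\nprec b$. Let $\pi$ map the free algebra of $\V$ on $k$ generators onto $B$. Consider the rule whose premises are all pairs that $\pi$ sends into $\prec$, and whose conclusion is $\pi^\flat a\prec\pi^\sharp b$. It fails in $\bB$, so some homomorphism $h$ refutes it in $\bS$. The image $D$ of $(\pi,h)$ is a link, and it splits $(a,b)$ by (SI) and (WO). Thus all unrelated pairs are split. It follows that $\bB$ satisfies all rules of $\bS$, and in particular is $|A|$-narrow.

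Now let $(a,b)$ be extremal and split by $D$, and take the saturated set given for it by Lemma \ref{lem:narrow}. For each pair $u\nprec v$ in the projection of $D$ to $A$, let $x_u$ be least with $(x_u,u)\in D$, and let $y_v$ be greatest with $(y_v,v)\in D$. Then $x_u\nprec y_v$, and the lemma gives a saturated set whose quotient keeps this pair unrelated. Let $C$ be the union of these at most $|A|^2+1$ sets.

If $(x,u),(y,v)\in D$ and $u\nprec v$, then $x_u\le x$ and $y\le y_v$, so $\pi_Cx\nprec\pi_Cy$. Hence the image of $D$ in $B_C\times A$ is a link from $\bB_C$. It splits $(\pi_Ca,\pi_Cb)$, because all preimages of $\pi_Ca$ are above $a$ and all preimages of $\pi_Cb$ are below $b$. So $(\bB_C,\pi_Ca,\pi_Cb)\in\cP$, and $\pi_C$ separates $(a,b)$.
\end{proof}

Since $\V$ is locally finite, the proposition shows that \emph{the valid rules in $k$ variables form a basis iff there is no $k$-obstruction}, and likewise for conditional rules. The next two sections prove the following.

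\begin{theorem}\label{thm:obs}
From $A$ and $\cP$ one can compute a number $k_0$ such that, if there is a $k_0$-obstruction, then there is a $k$-obstruction for every $k$. Given $A$ and $\cP$, it is decidable whether there is a $k_0$-obstruction.
\end{theorem}

\section{Networks}\label{sec:net}

Fix $\cP$. Let $m\ge2$ bound $|A|$ and the sizes of the structures in $\cP$, and put
\[
r:=2m^2,\qquad n:=m+m^2 .
\]
A \emph{shape} is a finite $\V$-structure $\bQ$ with $1\le|J(Q)|\le r$, together with an enumeration of $J(Q)$ that extends its order. A shape has at most $2^r$ elements. Up to isomorphism there are finitely many shapes, and we can list them.

\begin{definition}
A \emph{network} is a relational structure $Z$ with one relation of arity $|J(Q)|$ for each shape $\bQ$. A \emph{fact} $f$ of $Z$ consists of a shape $\bQ_f$ and a tuple in the corresponding relation. We regard this tuple as a map $f:J(Q_f)\to Z$.

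The relation $\sqsubseteq$ on $Z$ is the least preorder with $f(p)\sqsubseteq f(q)$ for all facts $f$ and all $p\le q$ in $J(Q_f)$. A point \emph{precedes} another if they occur in that order in some fact. A \emph{walk} is a sequence of points in which each precedes the next. The network has \emph{finite height} if the lengths of its walks are bounded.
\end{definition}

Every instance $y\sqsubseteq z$ with $y\ne z$ is witnessed by a walk whose steps are generating instances of $\sqsubseteq$.

\subsection{The structure presented by a network}

A \emph{solution} of $Z$ is an element $s\in\prod_fQ_f$, the product being over all facts, with the following property. Whenever $\pi:Q_f\to M$ and $\pi':Q_{f'}\to M$ are surjective homomorphisms,
\begin{equation}\label{eq:sol}
f\circ\pi^\flat=f'\circ\pi'^\flat\text{ on }J(M)\quad\Longrightarrow\quad\pi(s_f)=\pi'(s_{f'}).
\end{equation}
The solutions include the least element of the product, and they form a substructure $Z^+$ of $\prod_f\bQ_f$. A homomorphism of networks $Y\to Z$ induces a morphism $Z^+\to Y^+$ by reindexing.

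Given facts $f_0,\dots,f_j$, call $(x_0,\dots,x_j)\in\prod_iQ_{f_i}$ \emph{consistent} if $f_{i'}(q)\sqsubseteq f_i(p)$ and $p\le x_i$ always imply $q\le x_{i'}$.

\begin{lemma}\label{lem:extend}
Every consistent tuple extends to a solution.
\end{lemma}
\begin{proof}
Let $\Delta$ be the $\sqsubseteq$-down-set generated by the points $f_i(p)$ with $p\le x_i$. For each fact $f$ put $s_f:=\bigvee f^{-1}[\Delta]$. Consistency gives $s_{f_i}=x_i$. For a surjection $\pi:Q_f\to M$, equation \eqref{eq:down} gives $\pi(s_f)=\bigvee\{q\mid f(\pi^\flat q)\in\Delta\}$. This depends only on $f\circ\pi^\flat$, so \eqref{eq:sol} holds.
\end{proof}

The next definition gives two conditions that together make $Z^+$ an obstruction.

\begin{definition}
A fact $f$ is \emph{$k$-supported} in $Z$ if, in every $k$-generated substructure of $Z^+$, every pair $(s,t)$ with $s_f\nprec t_f$ is separated.

A triple $(f,c,d)$, where $f$ is a fact and $c\nprec d$ in $\bQ_f$, is \emph{open} if:
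\begin{enumerate}[label=(O\arabic*)]
\item the one-term tuples $(c)$ and $(d)$ are consistent for $f$;
\item there do not exist facts $f_0=f,f_1,\dots,f_n$, a substructure $\bI$ of $\prod_i\bQ_{f_i}$ containing all consistent tuples, a triple $(\bP,u,v)\in\cP$, and a morphism $h:\bI\to\bP$, such that $u\le hx$ whenever $x_0=c$, and $hx\le v$ whenever $x_0=d$.
\end{enumerate}
\end{definition}

Homomorphisms of networks send $k$-supported facts to $k$-supported facts. To see this, compose a separating morphism with the induced morphism of solutions.

\begin{lemma}\label{lem:obstruction}
If a finite network $Z$ has an open triple and all its facts are $k$-supported, then $Z^+$ is a $k$-obstruction.
\end{lemma}
\begin{proof}
An unrelated pair of solutions is unrelated in some coordinate. So the $k$-generated substructures of $Z^+$ lie in $\K(\cP)$.

Let $(f,c,d)$ be open. By (O1) and Lemma \ref{lem:extend}, there are a least solution $s$ with $s_f=c$ and a greatest solution $t$ with $t_f=d$. Then $s\nprec t$. Suppose that $h:Z^+\to\bP$ separates this pair, with $u\le hs$ and $ht\le v$.

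The kernel of $h$ is an intersection of at most $m$ meet-irreducible congruences. By congruence distributivity, each of them contains the kernel of a coordinate projection. Select these coordinates. Next, let $u'\nprec v'$ be a pair in the image of $h$. The least preimage of $u'$ and the greatest preimage of $v'$ are unrelated, so we can select a coordinate in which they are unrelated. Do this for each such pair. Allowing repetitions, we have selected facts $f_1,\dots,f_n$.

Put $f_0:=f$, and let $\bI$ be the substructure of $\prod_i\bQ_{f_i}$ onto which $Z^+$ projects. It contains all consistent tuples by Lemma \ref{lem:extend}. By the first selection, $h$ factors through a homomorphism $h':I\to P$. By the second selection and (SI), (WO), $h'x\nprec h'y$ implies $x\nprec y$. So $h'$ is a morphism. If $x\in I$ and $x_0=c$, then $x$ is the projection of a solution above $s$, whence $u\le h'x$. Dually, $x_0=d$ implies $h'x\le v$. This contradicts (O2), so $Z^+\notin\K(\cP)$.
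\end{proof}

\subsection{Patterns}

A \emph{pattern} in free variables $\bar z$ is a formula
\[
\exists\bar y_1\cdots\exists\bar y_j\,\big(R_1(\bar y_1)\wedge\dots\wedge R_j(\bar y_j)\wedge\chi\big),\qquad0\le j\le n .
\]
Here the $R_i$ are relation symbols of shapes, the variables in $\bar z,\bar y_1,\dots,\bar y_j$ are pairwise distinct, and $\chi$ is a conjunction of $\sqsubseteq$-atoms in these variables. Up to equivalence there are finitely many patterns in $\bar z$. The \emph{type} $\tp(Z,\bar z)$ of a tuple of points is the set of patterns that it satisfies. We also write $\tp(Z,f)$ for the type of the tuple of a fact. Patterns are preserved by homomorphisms.

A failure of (O1) or (O2) depends only on the shapes of the facts involved and on the instances of $\sqsubseteq$ between their entries. It persists when instances are added, as this can only remove consistent tuples. So from $\bQ_f,c,d$ we can compute a finite list of \emph{forbidden patterns} such that
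\begin{equation}\label{eq:forbidden}
(f,c,d)\text{ is open}\quad\text{iff}\quad\tp(Z,f)\text{ contains no forbidden pattern.}
\end{equation}

\begin{lemma}\label{lem:glue}
Let $Z$ be the union of networks $Z_1$ and $Z_2$ whose common points are listed by $\bar z$. If $\tp(Z_2,\bar z)\subseteq\tp(Z_1,\bar z)$, then $\tp(Z,\bar w)=\tp(Z_1,\bar w)$ for all $\bar w$ in $Z_1$.
\end{lemma}
\begin{proof}
Take facts witnessing a pattern at $\bar w$ in $Z$. Consider those that are not facts of $Z_1$, together with all instances of $\sqsubseteq$ that hold in $Z_2$ among their entries and $\bar z$. They define a pattern in $\tp(Z_2,\bar z)$. Replace them by witnesses of that pattern in $Z_1$.

A walk establishing one of the required instances of $\sqsubseteq$ in $Z$ is cut by points of $\bar z$ into parts, possibly trivial, that lie in $Z_1$ or in $Z_2$. The ends of a part in $Z_2$ are entries of $\bar z$ or of replaced facts. So after the replacement the corresponding instance holds in $Z_1$. By transitivity, the original pattern holds in $Z_1$.
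\end{proof}

Call a network \emph{$(k,\ell)$-good} if it has an open triple and each of its facts is the image, under a homomorphism, of a $k$-supported fact of a network with at most $\ell$ points. Those small networks and their $k$-supported facts can be listed effectively.

\begin{lemma}\label{lem:finite}
If there is a $(k,\ell)$-good network of finite height, then there is a $k$-obstruction.
\end{lemma}
\begin{proof}
Let the network have no walk with $e$ steps, and let $(f,c,d)$ be open in it. In networks without such walks, $\sqsubseteq$ is defined by one existential positive formula. Hence the disjunction of the forbidden patterns is equivalent in them to an existential positive formula $\psi$. For each relation symbol $R$, let $\sigma_R(\bar x)$ be the existential positive formula saying that $R(\bar x)$ is a homomorphic image of a $k$-supported fact of a network with at most $\ell$ points.

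The given network satisfies the sentence saying that there is no walk with $e$ steps. It also satisfies
\[
\exists\bar x\,\big(R_f(\bar x)\wedge\neg\psi(\bar x)\big)\ \wedge\ \bigwedge_R\neg\exists\bar x\,\big(R(\bar x)\wedge\neg\sigma_R(\bar x)\big),
\]
where $R_f$ is the symbol of $f$. By (GN), the two sentences have a common finite model. Lemma \ref{lem:obstruction} applies to it.
\end{proof}

\section{Amplifying an obstruction}\label{sec:amp}

This section proves the following proposition, and then Theorem \ref{thm:obs}.

\begin{proposition}\label{prop:amp}
One can compute $k_0$ and a function $\ell(k)$ with the following property. If there is a $k_0$-obstruction, then for every $k$ there is a countable $(k,\ell(k))$-good network of finite height and of treewidth less than $\ell(k)$.
\end{proposition}

We present the obstruction by a network $X$. For each fact of $X$ we build a finite block in which that fact is $k$-supported. We then glue the blocks into a tree, and check that no new pattern appears at its root.

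\subsection{Labels and the number $k_0$}

Let $\bB\notin\K(\cP)$ be a finite $m$-narrow $\V$-structure with more than one element. Fix a linear extension $\lhd$ of the order of $J(B)$. Let $X$ be the network on $J(B)$ with one fact $f_C$ for each nonempty saturated set $C$ with $|C|\le r$. The shape of $f_C$ is $\bB_C$, and its tuple lists $C$ in $\lhd$-increasing order. Any two points $p,q$ lie in the fact on $\cl(p)\cup\cl(q)$. So $\sqsubseteq$ on $X$ is the order of $J(B)$, and on each fact it agrees with the order of the shape.

\begin{lemma}\label{lem:X}
The maps $\pi_C$ identify $\bB$ with a substructure of $\prod_C\bB_C$, the product being over the facts of $X$. The network $X$ has an open triple.
\end{lemma}
\begin{proof}
The sets $C$ cover $J(B)$, so the map into the product is injective. It reflects $\prec$ by Lemma \ref{lem:narrow}, in which an empty $C$ may be replaced by any $\cl(p)$.

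Choose an extremal pair $(a,b)$ that is not separated, and take its set $C$ from that lemma. The projections of any element of $B$ to any list of facts form a consistent tuple. Hence $(f_C,\pi_Ca,\pi_Cb)$ satisfies (O1). If it violated (O2), the composite $\bB\to\bI\to\bP$ would separate $(a,b)$.
\end{proof}

Fix a fact $g$ of $X$, with tuple $\bar g$ and set of entries $G$. Let $S\subseteq X\setminus G$ have at most $r$ elements, listed increasingly as $\bar s$. The \emph{label} of $S$ records the following about $\bar g\bar s$: its length, the facts and the instances of $\lhd$ among its entries (specified by their positions), and its type in $X$. If two sets have the same label, then the increasing bijection between them preserves the labels of subsets. We can compute a bound $L$ on the number of labels that is independent of $\bB$ and $g$.

Two facts of $X$ are \emph{similar} if their sets of entries outside $G$ have the same label, and the increasing bijection between these sets, extended by the identity on $G$, carries one fact to the other. Similar facts have the same shape and the same type. There are at most $2^rL$ similarity classes.

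The \emph{kind} of a point $p$ consists of the similarity class of $f_{\cl(p)}$ and the position of $p$ in that fact. An element $b\in B$ is \emph{$g$-invariant} if the truth of $p\le b$ depends only on the kind of $p$. The number of $g$-invariant elements is at most
\[
k_0:=2^{\,r2^rL}.
\]

From now on let $\bB$ be a $k_0$-obstruction. Members of $\K(\cP)$ are $m$-narrow, because a separating morphism would transfer a failure of narrowness to a structure in $\cP$. Since $k_0\ge m+2$, the structure $\bB$ is $m$-narrow as well. It is not $1$-generated, so everything above applies to it. For each $g$, the substructure $\bB^g$ generated by the $g$-invariant elements belongs to $\K(\cP)$.

\subsection{Blocks}

Let $W$ be a finite linearly ordered set whose subsets of size at most $r$ are labelled. Assume that sets with equal labels have equal size, and that the increasing bijection between them preserves the labels of subsets.

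A \emph{$W$-complex} is a set with a family of subsets, called \emph{faces}, that is closed under subsets and contains the empty set and all singletons. Each face has at most $r$ points and carries a linear order and a label. Each face, together with its subfaces, is required to be isomorphic to a subset of $W$. A \emph{homomorphism} of complexes maps each face bijectively onto a face, preserving order and label. The set $W$ is itself a complex, and a \emph{copy} of $W$ in $Y$ is a homomorphism $W\to Y$. A \emph{$W$-tree} is obtained from disjoint copies of $W$, indexed by the nodes of a finite tree, by gluing each pair of neighbours along a pair of faces with the same label.

\begin{lemma}\label{lem:ramsey}
From $W$ and $\kappa$ one can compute $\Lambda_0$ such that, for every $N$, one can compute a finite $W$-complex $Y$ with the following properties.
\begin{enumerate}[label=(\alph*)]
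\item For every $\kappa$-colouring of the faces of $Y$, there is a copy of $W$ in which faces with equal labels have equal colours.
\item Some map $Y\to\{1,\dots,\Lambda_0\}$ is strictly increasing on every face.
\item Every induced subcomplex with at most $N$ points has a homomorphism to a $W$-tree.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:ramsey}. It matters that $\Lambda_0$ does not depend on $N$.

Fix $k$ and put $\kappa:=2^{kr2^r}$. For the fact $g$, choose $W\subseteq X\setminus G$ with $|W|\le rL$ that contains a representative of every label occurring in $X\setminus G$. Up to renaming labels there are finitely many labelled ordered sets of this size. So we can compute one $\Lambda_0$ that serves for all of them. Put
\[
\Lambda:=(r+1)(\Lambda_0+1),\qquad N:=r(n+1)+r\Lambda\big(r(n+1)\big)^2,
\]
and take $Y$ from Lemma \ref{lem:ramsey}.

The \emph{block} $H_g$ is the following network on the disjoint union of $G$ and $Y$. Let $f$ be a fact of $X$, and let $S$ be its set of entries outside $G$. For every face $S'$ of $Y$ with the label of $S$, transport $f$ to $G\cup S'$ by the identity on $G$ and the increasing bijection $S\to S'$. The results are the facts of $H_g$, and they include $g$. For each fact $f'$ of $H_g$, choose a fact $o(f')$ of $X$ from which it arises, and call it the \emph{origin} of $f'$.

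We can compute a bound $\ell(k)$ on the size of $H_g$ that is independent of $\bB$ and $g$.

\begin{lemma}\label{lem:support}
The fact $g$ is $k$-supported in $H_g$.
\end{lemma}
\begin{proof}
Let $\bD\le H_g^+$ be generated by $s^1,\dots,s^k$. For a face $S'$, at most $2^r$ facts have $S'$ as their set of entries outside $G$, and they are indexed by their sets of entries in $G$. Colour $S'$ by the values of $s^1,\dots,s^k$ at these facts. For each label, at most $\kappa$ colours are needed. Take a copy of $W$ as in Lemma \ref{lem:ramsey}(a). It induces a homomorphism to $H_g$ from the subnetwork of $X$ on $G\cup W$.

For each fact $f$ of $X$, choose a similar fact inside $G\cup W$, and let $\rho(f)$ be its image in $H_g$. Then $\rho(g)=g$. The map
\[
\rho^*:\bD\to\prod_C\bB_C,\qquad s\mapsto\big(s_{\rho(f_C)}\big)_C,
\]
is a morphism. We claim that it sends each generator $s^i$ to a $g$-invariant element of $B$.

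Write $t=\rho^*s^i$. By the choice of the copy, $t_C$ is the value of $s^i$ at the image of \emph{any} fact inside $G\cup W$ that is similar to $f_C$. Let $p\in C$. The bijection carrying $f_C$ to such a fact also carries $f_{\cl(p)}$ to a fact similar to $f_{\cl(p)}$. Apply \eqref{eq:sol} to the images of these two facts in $H_g$, using the quotient map $B_C\to B_{\cl(p)}$ and the identity. It shows that this quotient map sends $t_C$ to $t_{\cl(p)}$. Therefore the set $\Delta:=\{p\mid p\le t_{\cl(p)}\}$ satisfies
\[
\Delta\cap C=\{p\in C\mid p\le t_C\}\quad\text{for every fact }f_C .
\]
Any two points lie in a common fact, so $\Delta$ is a down-set of $J(B)$. By \eqref{eq:down}, the element $b:=\bigvee\Delta$ has $\pi_Cb=t_C$ for all $C$. Thus $t=b$. Finally, $p\le b$ iff $p\le t_{\cl(p)}$, and this depends only on the kind of $p$. The claim follows.

So $\rho^*$ is a morphism from $\bD$ to $\bB^g\in\K(\cP)$. If $s,s'\in D$ and $s_g\nprec s'_g$, then $\rho^*s\nprec\rho^*s'$. Composing $\rho^*$ with a morphism that separates this pair in $\bB^g$ separates $(s,s')$ in $\bD$.
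\end{proof}

For $y\in H_g$, let $\nu(y)$ be the number of elements of $G$ that are $\unlhd y$. For $y\notin G$ this is read from the label of $\{y\}$. Along a walk, $\nu$ never decreases, and it strictly increases at each step that ends in $G$. So a walk visits $G$ at most $r$ times. By Lemma \ref{lem:ramsey}(b), it has at most $\Lambda_0$ consecutive points outside $G$. Hence
\begin{equation}\label{eq:block}
\text{every walk in $H_g$ has fewer than $\Lambda$ points.}
\end{equation}

\subsection{Trees of blocks}

Define networks $Z_g^j$ simultaneously for all facts $g$ of $X$. The network $Z_g^0$ consists of the single fact $g$. The network $Z_g^{j+1}$ is obtained from $H_g$ by attaching, for each fact $f$ of $H_g$, a fresh copy of $Z^j_{o(f)}$, with $o(f)$ identified with $f$. We call this copy the \emph{child} at $f$. Each fact of $Z_g^{j+1}$ belongs to a child. There are natural inclusions $Z_g^j\subseteq Z_g^{j+1}$, and we write $Z_g$ for the union.

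\begin{lemma}\label{lem:types}
$\tp(Z_g,g)\subseteq\tp(X,g)$.
\end{lemma}
\begin{proof}
A pattern is witnessed by finitely many facts, so it suffices to treat each $Z_g^j$. We use induction on $j$, simultaneously for all $g$. The case $j=0$ is clear.

Let a pattern hold at $g$ in $Z_g^{j+1}$. Its relational atoms are witnessed in the children at certain facts $f_1,\dots,f_e$ of $H_g$, where $e\le n$. By induction, an instance of $\sqsubseteq$ that holds in the child at $f$ between entries of $f$ also holds between the corresponding entries of $o(f)$ in $X$. It is therefore already supplied by the fact $f$. So we may keep $H_g$ and discard all children except those at $f_1,\dots,f_e$, and the pattern still holds.

There are at most $r(n+1)$ entries of $g,f_1,\dots,f_e$. For each instance of $\sqsubseteq$ between them in $H_g$, choose a witnessing walk and one fact for each of its steps. Let $H'$ consist of these facts and $g,f_1,\dots,f_e$. The pattern holds in $H'$ with the $e$ children attached. By \eqref{eq:block}, $H'$ has at most $N$ points.

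By Lemma \ref{lem:ramsey}(c), the subcomplex of $Y$ on $H'\setminus G$ has a homomorphism to a $W$-tree. Enlarge each copy of $W$ in this tree to a copy of $X$, with all copies sharing $G$, and call the resulting network $T$. We obtain a homomorphism $\phi:H'\to T$ that fixes $G$. Each $\phi(f_i)$ lies in a copy of $X$, where it is similar to $o(f_i)$. Attach the child at $f_i$ to $T$ along $\phi(f_i)$, for each $i$. The pattern holds at $g$ in the resulting network.

By induction, the type of $f_i$ in its child is contained in $\tp(X,o(f_i))$, and hence in $\tp(T,\phi(f_i))$. So Lemma \ref{lem:glue} lets us remove the children one by one. Next, a leaf copy of $X$ meets the rest of $T$ in $G$ together with one face. This face has the same label in the leaf and in its neighbour, so the common tuple has the same type in both. Lemma \ref{lem:glue} therefore lets us remove leaves until a single copy of $X$ remains. The pattern holds at $g$ in that copy.
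\end{proof}

\begin{lemma}\label{lem:height}
$Z_g$ has finite height.
\end{lemma}
\begin{proof}
For this proof, adjoin points $-\infty$ and $+\infty$ at the two ends of $\lhd$. Regard them as the first and last entry of every fact in every network, and count them as members of $G$ in the definition of $\nu$. By \eqref{eq:block}, walks in a block now have at most $\Lambda$ steps. Let $\delta(u,v)$ be the number of points of $X$ strictly $\lhd$-between $u$ and $v$. We prove the following by induction on $j$, for all $g$:
\begin{quote}
if $u,v\in G$ and $Z_g^j$ has a walk from $u$ to $v$ with $e\ge1$ steps, then $u\lhd v$ and $e\le\Lambda^{\delta(u,v)}$.
\end{quote}
For $j=0$ we have $u\lhd v$ and $e\le\delta(u,v)+1\le\Lambda^{\delta(u,v)}$.

Cut a walk in $Z_g^{j+1}$ at its successive points $u=y_0,\dots,y_t=v$ in $H_g$. The segment from $y_i$ to $y_{i+1}$ lies in the child at a fact $f$ that contains both ends. Let $u_i,v_i$ be the corresponding entries of $o(f)$. By induction, $u_i\lhd v_i$ and the segment has at most $\Lambda^{\delta(u_i,v_i)}$ steps. In particular, $y_i$ precedes $y_{i+1}$ in $f$. So $y_0,\dots,y_t$ is a walk in $H_g$. Hence $t\le\Lambda$ and $\nu(u)<\nu(v)$, that is, $u\lhd v$.

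If $t=1$, then $(u_0,v_0)=(u,v)$ because origins fix $G$, and we are done. Let $t>1$. For $0<i<t$ we have $y_i\ne u$ and $\nu(u)\le\nu(y_i)<\nu(v)$. So any entry of an origin that corresponds to $y_i$ lies strictly between $u$ and $v$. It follows that $\delta(u_i,v_i)<\delta(u,v)$ for every segment. Thus $e\le\Lambda\cdot\Lambda^{\delta(u,v)-1}$.

Taking $u=-\infty$ and $v=+\infty$ bounds all walks in $Z_g$ by $\Lambda^{|X|}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:amp}]
Let $(g,c,d)$ be open in $X$, as provided by Lemma \ref{lem:X}. It is open in $Z_g$ by Lemma \ref{lem:types} and \eqref{eq:forbidden}. Each fact of $Z_g$ has a block attached along it, so $Z_g$ is $(k,\ell(k))$-good by Lemma \ref{lem:support}. It has finite height by Lemma \ref{lem:height}. Its blocks are the bags of a tree decomposition, and each has at most $\ell(k)$ points.
\end{proof}

\subsection{The decision procedure}

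\begin{proof}[Proof of Theorem \ref{thm:obs}]
The first assertion follows from Proposition \ref{prop:amp} and Lemma \ref{lem:finite}. For the second, put $\ell:=\ell(k_0)$.

We use the standard encoding of tree decompositions (cf.\ \cite{Courcelle}). It provides a computable MSO interpretation of networks in labelled binary trees, with points represented by nodes, that yields every countable network of treewidth less than $\ell$. Call a set of points a \emph{chain} if any two distinct members are joined by a walk in one direction or the other. Let $\Phi$ say of a labelled tree that its network is $(k_0,\ell)$-good, has no closed walk with at least one step, and has no infinite chain. Transitive closure is MSO-definable, and so is finiteness of a set of nodes of the binary tree. By \eqref{eq:forbidden}, $\Phi$ is therefore a computable MSO sentence. By (R), it suffices to show that $\Phi$ is satisfiable iff there is a $k_0$-obstruction.

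If there is a $k_0$-obstruction, Proposition \ref{prop:amp} gives a model of $\Phi$. Conversely, let $\Phi$ be satisfiable, and let $\mathbf t$ be a regular model of it. By Lemma \ref{lem:finite}, it is enough to show that the network of $\mathbf t$ has finite height.

Suppose it does not. As there are no closed walks, there are arbitrarily large finite chains $K$. Let $q$ be the quantifier rank of an MSO formula that defines chains in $\mathbf t$. For a node $x$, let $\mathbf t_x$ be the subtree at $x$ and put $K_x:=K\cap\mathbf t_x$. Follow a branch that always enters a child with larger $|K_x|$. The number of values that $|K_x|$ takes on this branch tends to infinity with $|K|$. For $K$ large enough, the branch therefore has a node $x$ and a descendant $y$ such that
\begin{itemize}
\item $K_x\ne K_y$ and $\mathbf t_x\cong\mathbf t_y$;
\item $(\mathbf t_x,K_x)$ and $(\mathbf t_y,K_y)$ satisfy the same MSO sentences of rank $q$.
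\end{itemize}
Replace $(\mathbf t_y,K_y)$ by a copy of $(\mathbf t_x,K_x)$. The labelled tree is still $\mathbf t$. Substituting a subtree with the same rank-$q$ theory preserves the rank-$q$ theory of the whole, so the new set is again a chain. Repeat this at the new copy of $y$, and so on. Each step adds a copy of $K_x\setminus K_y$ that is never changed again. The union of these copies is infinite, and any two of its members lie in a common chain. It is thus an infinite chain, contrary to $\Phi$.
\end{proof}

\section{Applications}\label{sec:app}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The argument is the same for both kinds of rule. Compute $\cP$ by Proposition \ref{prop:classes} and $k_0$ by Theorem \ref{thm:obs}. A finite basis uses at most $k$ variables for some $k$. If one exists, there is no $k$-obstruction, and hence no $k_0$-obstruction. Conversely, if there is no $k_0$-obstruction, the valid rules in $k_0$ variables form a basis. Modulo the identities of $\V$ there are finitely many of them, and they can be listed. This proves (ii), and (i) follows from the decidability assertion of Theorem \ref{thm:obs}.

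A finite set $\Sigma$ is a basis iff it is valid in $\bS$, there is no $k_0$-obstruction, and every $k_0$-generated $\V$-structure satisfying $\Sigma$ lies in $\K(\cP)$. All three conditions are decidable, which proves (iii).
\end{proof}

\begin{example}\label{ex:boolean}
For a nonempty finite digraph $F$, let $\bS_F$ be its Boolean algebra of subsets, with $a\prec b$ iff all successors of points of $a$ lie in $b$. Every nontrivial finite Boolean subordination algebra has this form. Morphisms $\bS_E\to\bS_F$ are the preimage maps of digraph homomorphisms $F\to E$, and substructures of $\bS_E$ correspond to quotients of $E$. Nontrivial finite Boolean algebras are projective, so each link from $\bS_E$ contains the graph of a morphism. By the proof of Proposition \ref{prop:classes}, $\bS_E$ satisfies the rules of $\bS_F$, of either kind, iff every edge of $E$ is the image of an edge under a homomorphism $F\to E$.
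\begin{enumerate}[label=(\roman*)]
\item If $F$ is a single edge $x\to y$, the condition always holds. So $(\bot)$, $(\top)$, (AND) and (OR) form a basis.
\item If a loop at $x$ is added, the condition says that the source of every edge has a loop. This is equivalent to the rule (CT), $a\prec b\ \&\ a\wedge b\prec c\Rightarrow a\prec c$. Adding (CT) to the list in (i) gives a basis.
\item If $F$ has the edges $x\to y\to z\to z$, the condition says that the target of every edge has a successor with a loop. The complete loopless digraph on more than $2^k$ points violates it, while all its proper quotients satisfy it. It gives a $k$-obstruction, so the eight-element algebra $\bS_F$ has no finite basis.
\end{enumerate}
\end{example}

We now specialize $\prec$ to the lattice order.

\begin{corollary}\label{cor:quasi}
It is decidable whether a finite lattice-based algebra has a finite basis of quasi-identities. This applies in particular to finite lattices, Heyting algebras, modal algebras, ortholattices and residuated lattices.
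\end{corollary}
\begin{proof}
By Baker's theorem \cite{Baker}, a congruence distributive variety generated by a finite algebra of finite signature has a finite basis of identities. So it suffices to consider bases of quasi-identities relative to $\V$. We show that $A$ has a finite one iff the conditional rules of $(A,\le)$ have a finite basis.

Let $\Sigma$ be a finite basis for these conditional rules. Reading $\prec$ as $\le$ turns it into a set of quasi-identities of $A$. If $B\in\V$ satisfies them, then $(B,\le)$ satisfies all conditional rules of $(A,\le)$. Hence $B$ satisfies all quasi-identities of $A$.

Conversely, let $\Gamma$ be a finite relative basis of quasi-identities. Write $x\approx y$ for $x\prec y\ \&\ y\prec x$. Finitely many rules valid in $(A,\le)$ say that $\approx$ is a congruence, that $x\prec y$ iff $x\approx x\wedge y$, and that $\Gamma$ holds with $\approx$ in place of equality. If a $\V$-structure $\bB$ satisfies them, then $B/{\approx}$ satisfies all quasi-identities of $A$, and $\prec$ is the preimage of its order. So $\bB$ satisfies all conditional rules of $(A,\le)$.
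\end{proof}

\begin{corollary}
It is decidable, given a finite Heyting algebra or a finite normal modal algebra, whether its logic has a finite basis of admissible rules.
\end{corollary}
\begin{proof}
Let $A$ be the algebra, and let $F_j$ be the free algebra of $\V$ on $j$ generators. Bases of admissible rules correspond to bases, relative to $\V$, for the quasi-identities of $F_\omega$ \cite{Rybakov}. Distinct elements of $F_\omega$ are distinguished by a homomorphism to $A$, and this homomorphism lifts along a surjection $F_{|A|}\to A$. So $F_\omega$ embeds into a power of its subalgebra $F_{|A|}$, and the two have the same quasi-identities. Since $\V$ is finitely based, it remains to apply Corollary \ref{cor:quasi} to the finite algebra $F_{|A|}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a finite lattice-based proto-subordination algebra satisfying (SI) and (WO), an algorithm decides whether a finite complete system of rules exists, finds one if it does, and checks any proposed system. The procedure is far from practical, and we have not determined the complexity of the problem. Nor does it give a transparent structural description of the finitely based algebras, even for lattices.

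Two hypotheses are used throughout. The rules (SI) and (WO) let us pass to least and greatest preimages, and the lattice operations reduce the extension of partial solutions to reachability (Lemma \ref{lem:extend}). Our proof therefore does not cover output operations without weakening, the semilattice- and poset-based structures also allowed in \cite{Source}, or the quasi-identities of arbitrary finite algebras. Algebras with a near-unanimity term seem the natural next case.

\appendix
\section{Proof of Lemma \ref{lem:ramsey}}\label{app:ramsey}

We adapt the iterated partite construction of \cite{HN}, so that it treats all labels at once.

\begin{proof}
The case $W=\varnothing$ is trivial. Otherwise regard $W$ as an ordered relational structure, with one relation for each label of a nonempty set. Apply (NR) once for each such label. This gives a finite ordered structure in which every colouring is constant on each label inside some induced copy of $W$. Let $Y_0$ be the union of the induced copies of $W$ in this structure, and let its faces be the subsets of size at most $r$ of these copies. Since the copies are induced, labels are well defined. Then $Y_0$ satisfies (a), and it satisfies (b) with $\Lambda_0:=|Y_0|$. Condition (c) is trivial for $N=0$.

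Suppose that $C$ satisfies (a), (b), and (c) for $N-1$. We construct a complex with a homomorphism to $C$ that satisfies (a), and (c) for $N$. It inherits (b) from $C$ with the same $\Lambda_0$.

\emph{Construction.} Let $P_0$ be a disjoint union of copies of $W$, one for each copy of $W$ in $C$, and let $\pi:P_0\to C$ be the evident homomorphism. List the nonempty faces of $C$ as $a_1,\dots,a_t$. Given $\pi:P_{i-1}\to C$, put $a:=a_i$. Let $P'$ be the induced subcomplex on $\pi^{-1}[a]$. Let $\Omega$ be the set of faces that $\pi$ maps onto $a$, each regarded as a section $a\to P'$. If $\Omega$ is empty, put $P_i:=P_{i-1}$. Otherwise take $d$ from (HJ) for $\Omega$ and $\kappa$.

Define a complex $E$ as follows. Its points are the $d$-tuples of points of $P'$ that have a common image under $\pi$, and this image defines $\pi:E\to a$. A subset of $E$ is a face if $\pi$ is injective on it and each of its $d$ coordinate projections is a face of $P'$. Its order and label are those of its image in $a$. The faces of $E$ that map onto $a$ correspond to the elements of $\Omega^d$.

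A line in $\Omega^d$, with fixed coordinates $\omega_j$, defines a map $P'\to E$. It sends $y$ to the tuple that has $y$ in the moving coordinates and $\omega_j(\pi y)$ in each fixed coordinate $j$. Since there is a moving coordinate, this is an isomorphism onto an induced subcomplex. Obtain $P_i$ from $E$ by gluing on, for each line, a fresh copy of $P_{i-1}$ along this map. Each attached copy is an induced subcomplex of $P_i$, and the maps $\pi$ combine to a homomorphism $P_i\to C$. We show that $P_t$ is as required.

\emph{Property (a).} Colour the faces of $P_t$. For any colouring of $P_i$, (HJ) gives an attached copy of $P_{i-1}$ in which all faces mapped onto $a_i$ have one colour. Descending from $i=t$, we find a copy of $P_0$ in which the colour of a face depends only on its image in $C$. Colour the faces of $C$ accordingly, giving arbitrary colours to those that are not images. Apply (a) in $C$, and take the corresponding copy of $W$ in $P_0$.

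\emph{Property (c).} We use induction on $i$. The complex $P_0$ is a $W$-tree, glued along empty faces. Let $S\subseteq P_i$ have at most $N$ points. If $S\subseteq E$, then $\pi$ maps it into the face $a$, which is isomorphic to a face of $W$. If $S$ lies in one attached copy of $P_{i-1}$, the induction hypothesis applies.

Otherwise choose an attached copy $P$ that contains a point of $S\setminus E$, and put
\[
S_1:=S\cap P,\qquad S_2:=S\setminus(P\setminus E).
\]
Both are proper subsets of $S$, and each face inside $S$ lies in one of them. Since $S_1\cap S_2\subseteq E$, the set $a':=\pi[S_1\cap S_2]$ is a subface of $a$. For $j=1,2$, the subcomplex of $C$ on $\pi[S_j]$ has at most $N-1$ points, so it has a homomorphism $\phi_j$ to a $W$-tree $T_j$. The faces $\phi_1[a']$ and $\phi_2[a']$ have the same label, and each lies in one of the constituent copies of $W$. Gluing $T_1$ and $T_2$ along them gives a $W$-tree. The maps $\phi_1\pi$ and $\phi_2\pi$ then agree on $S_1\cap S_2$, and together they give the required homomorphism on $S$.

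The objects supplied by (NR) and (HJ) can be found by exhaustive search, so the construction is effective.
\end{proof}

\end{document}
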